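\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\title{\bf A matrix-free interior point trajectory that follows the central path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The central path of a linearly constrained convex program solves an ordinary differential equation (ODE) containing a weighted projection, and the matrix to be inverted in this projection can become singular in the limit. We replace the projection by the augmented Lagrangian feedback of Qian, Liao and Sun, and prove that the central path is not lost. The scaling comes from a self-concordant barrier; for linear programming this is the affine scaling exponent $\gamma=1$, which their analysis excludes. The results hold for self-concordant data definable in an o-minimal structure, and so cover linear, convex quadratic, second-order cone, semidefinite and exponential cone programming. Given a strictly feasible point and an optimal solution, we show that (i) for all fixed positive parameters and from every interior point, the distance from the matrix-free trajectory to the central path tends to zero in the local norm, and both the primal point and the multiplier converge to the limit of that path; (ii) from a feasible interior point this distance is $O(\sigma_2^{-1/2})$ uniformly for all time, where $\sigma_2$ is the gain of the multiplier update; and (iii) a discrete scheme with a small constant step size follows the path forever and has the same limit, without solving any linear system involving the constraint matrix. Strict complementarity, nondegeneracy and uniqueness of solutions are not assumed.
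\end{abstract}

\section{Introduction}

This paper deals with the convex program
\begin{equation}\tag{P}\label{P}
\begin{array}{rl}
\min & f(x)\\
{\rm s.t.} & Ax=b,\ x\in K,
\end{array}
\end{equation}
where $K\subset\R^n$ is a closed convex set with nonempty interior that contains no straight line, $f$ is convex and continuous on $K$, and $A\in\R^{m\times n}$. We write $p^*$ for the optimal value, $\phi$ for a barrier of $K$, and
$$
h_t=\phi+tf\qquad (t\ge0).
$$
The Lagrangian dual of (\ref{P}) is
\begin{equation}\tag{D}\label{D}
\max_{y\in\R^m}\ \inf_{x\in K}\ \{f(x)+y^T(Ax-b)\}.
\end{equation}

Fix $x^0\in\inte K$ and put $w^0=\nabla\phi(x^0)$. The central path associated with $x^0$ is
\begin{equation}\label{path}
\hat x(t)=\argmin\{h_t(x)-(w^0)^Tx \mid Ax=b,\ x\in\inte K\},\qquad t\ge0 .
\end{equation}
It starts at $x^0$ if $x^0$ is feasible. For $f(x)=c^Tx$ it is an affine scaling trajectory, and if in addition $-w^0\in c+{\rm range}(A^T)$, it is the classical central path with barrier weight $1/(1+t)$. Differentiation of the optimality conditions of (\ref{path}) gives
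\begin{equation}\label{pathode}
\frac{d\hat x}{dt}=-\nabla^2h_t(\hat x)^{-1}\big[\nabla f(\hat x)+A^T\hat y\big],\qquad
\hat y=-M^{-1}A\nabla^2h_t(\hat x)^{-1}\nabla f(\hat x),
\end{equation}
where $M=M(t)=A\nabla^2h_t(\hat x(t))^{-1}A^T$. Linear systems with the matrix $M$ are the main expense of interior point methods. On degenerate problems the condition number of $M(t)$ can grow like $t^2$.

\vskip 2mm

Qian, Liao and Sun \cite{QLS} proposed to avoid $M$ by letting the multiplier integrate the residual $Ax-b$. For $K=\R^n_+$ and $X=\diag(x)$, their ODE system is
\begin{equation}\label{qls}
\frac{dx}{dt}=-X^{2\gamma}\big[\nabla f(x)+A^Ty+\sigma_1A^T(Ax-b)\big],\qquad \frac{dy}{dt}=\sigma_2(Ax-b).
\end{equation}
For $\frac12\le\gamma<1$ they proved that $x(t)$ converges to an optimal solution, and that $y(t)$ converges if a strictly complementary pair exists. The exponent $\gamma=1$, which belongs to the logarithmic barrier and to the affine scaling method, is out of reach of their potential function, because the Bregman distance to a boundary solution is then infinite.

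\vskip 2mm

We ask whether such a feedback can do the whole job of the projection, that is, whether the matrix-free trajectory follows the central path. The object of our study is the ODE system
\begin{equation}\label{ode}
\left\{
\begin{array}{ll}
\dfrac{dx}{dt}=-\nabla^2h_t(x)^{-1}\big[\nabla f(x)+A^Ty+\sigma_1A^T(Ax-b)\big], & x(0)=x^0\in\inte K,\\[3mm]
\dfrac{dy}{dt}=\sigma_2(Ax-b), & y(0)=y^0\in\R^m,
\end{array}\right.
\end{equation}
with constants $\sigma_1,\sigma_2>0$. The matrix $A$ enters only through products with vectors, and this is what we mean by matrix-free. For linear programming with $\phi(x)=-\sum\ln x_i$, system (\ref{ode}) is exactly (\ref{qls}) with $\gamma=1$. For nonlinear $f$ the scaling matrix becomes $X[I+tX\nabla^2f(x)X]^{-1}X$, as in the first semi-implicit direction of \cite[Section 6]{QLS}; it is diagonal when $f$ is separable.

As is usual for path-following methods, proximity is measured in the local norm:
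\begin{equation}\label{delta}
\delta(t)=\|x(t)-\hat x(t)\|_t,\qquad \|d\|_t=\big(d^T\nabla^2h_t(\hat x(t))\,d\big)^{1/2}.
\end{equation}
In linear programming, $\delta^2=\sum_i(x_i/\hat x_i-1)^2$. Thus $\delta(t)\to0$ says that all components, including those that vanish in the limit, are reproduced with vanishing relative error. We prove that $\delta(t)\to0$ and $y(t)-\hat y(t)\to0$ for all parameters and all initial points (Theorem \ref{main}), that $\sup_{t\ge0}\delta(t)=O(\sigma_2^{-1/2})$ for a feasible initial point (Theorem \ref{uniform}), and that a discretization with a constant step size follows the path as well (Theorem \ref{discrete}). For every $\gamma\in[\frac12,1)$, by contrast, system (\ref{qls}) can fail to follow its projected counterpart.

\vskip 2mm

We now describe the background. The affine scaling method is due to Dikin \cite{Dikin}. Its trajectories for linear programming were described in Legendre coordinates by Bayer and Lagarias \cite{BL}, and their limits, together with the limit of the dual estimate $\hat y$, were determined by Adler and Monteiro \cite{AM}. The link between central paths and gradient flows in Hessian metrics was developed by Iusem et al. \cite{ISC} and Alvarez et al. \cite{ABB}. For semidefinite programming, maximal complementarity of the limit was studied by Goldfarb and Scheinberg \cite{GS}, and convergence of the central path was obtained from real algebraic geometry by Halick\'a et al. \cite{HKR} and from o-minimality by Gra\~na Drummond and Peterzil \cite{GP}. For general smooth convex data the central path may diverge, as Gilbert et al. \cite{GGK} showed, and convergent generalized central paths were constructed by Qian et al. \cite{QLSZ}. All these curves satisfy the linear constraints exactly. Among methods that avoid repeated factorizations, that of Gondzio \cite{Gondzio} solves regularized Newton systems iteratively, and that of Lin et al. \cite{ABIP} applies the alternating direction method to a sequence of barrier problems. Jiang and Vandenberghe \cite{JV} used the logarithmic barrier as a Bregman kernel in a primal-dual method for semidefinite centering problems. More recently, Zhou et al. \cite{ZCV} put a barrier into the primal-dual hybrid gradient method for linear programming, Ding and Yang \cite{DY} gave a log-det variant of that method which selects maximally complementary solutions of semidefinite programs, and De Marchi et al. \cite{DMT} addressed the infinite Bregman distance in mirror descent with logarithmic barriers. We know of no earlier proof that a multiplier update with fixed parameters, and with no inner iterations, tracks the central path in the local norm.

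\vskip 2mm

The difficulty is that the damping supplied by the penalty term is proportional to $M(t)$. In degenerate directions it can be of order $t^{-2}$, so that its total effect is finite. For the same reason, singular perturbation theory on infinite intervals \cite{Hopp}, which needs a uniformly stable fast subsystem, does not apply. We regard (\ref{ode}) as the motion of a particle in a convex potential well that widens with time. In coordinates attached to the Dikin ellipsoid of the well, the potential is asymptotically static (Lemma \ref{static}), and the widening produces friction in the directions where the damping fails. Two classical devices enter here: the cross terms in Lyapunov functions for damped second-order systems, as in Alvarez et al. \cite{AABR}, and time-dependent rescaling, as used in kinetic theory by Dolbeault and Rein \cite{DR}.

\vskip 2mm

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_t^*$ is the norm dual to $\|\cdot\|_t$, and a prime denotes $d/dt$. The letters $C$, $\rho$ and $\kappa$ denote positive constants that may change from line to line. The symbols $O$ and $o$ refer to $t\to+\infty$ unless another variable is indicated.

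\vskip 2mm

Section 2 states the assumptions and shows that the solution of (\ref{ode}) exists for all time. Section 3 constructs the potential function, and Section 4 contains the two convergence theorems. Two examples are worked out in Section 5. The discrete scheme is analyzed in Section 6, and Section 7 lists what remains open.

\section{Properties of the solution trajectory of the ODE system (\ref{ode})}

We call a smooth function $g$ on an open convex set \emph{self-concordant} if its Hessian is positive definite, it tends to $+\infty$ at every boundary point of the set, and $|D^3g(x)[d,d,d]|\le2(d^T\nabla^2g(x)d)^{3/2}$ for all $x$ and $d$. Three assumptions are in force unless we say otherwise.

\begin{assumption}\label{A1}
The matrix $A$ has rank $m$, some point of $\inte K$ satisfies $Ax=b$, and problem (\ref{P}) has an optimal solution $x^*$.
\end{assumption}

\begin{assumption}\label{A2}
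For each $t\ge0$ the function $h_t$ is self-concordant on $\inte K$, and there is a number $\nu$ such that $\nabla\phi(x)^T\nabla^2\phi(x)^{-1}\nabla\phi(x)\le\nu$ on $\inte K$.
\end{assumption}

\begin{assumption}\label{A3}
The functions $\phi$ and $f$ are definable in an o-minimal expansion of the real field that contains the exponential function.
\end{assumption}

Assumption \ref{A2} holds if $\phi$ is a smooth self-concordant barrier and $f$ is linear or convex quadratic. More generally, it holds if $f$ is smooth on $\inte K$ and
$|D^3f(x)[d,d,d]|\le2\,d^T\nabla^2f(x)d\,(d^T\nabla^2\phi(x)d)^{1/2}$, as for the entropy on $\R^n_+$. By Wilkie's theorem \cite{Wilkie}, Assumption \ref{A3} holds for all functions built from semialgebraic functions, $\exp$ and $\ln$. This includes the usual barriers of polyhedra and of the second-order, semidefinite, hyperbolicity, power and exponential cones.

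The next two lemmas collect the standard facts that we need.

\begin{lemma}[{see \cite[Chapter 2]{NN} and \cite[Chapter 5]{Nesterov}}]\label{sc}
Let $g$ be self-concordant, let $x$ be in its domain, and put $s=(d^T\nabla^2g(x)d)^{1/2}$.
\begin{itemize}
\item[(a)] If $s<1$, then $x+d$ is in the domain and
$(1-s)^2\nabla^2g(x)\preceq\nabla^2g(x+d)\preceq(1-s)^{-2}\nabla^2g(x)$. Hence $\nabla g(x+d)-\nabla g(x)$ has dual local norm at most $s/(1-s)$ at $x$.
\item[(b)] The quantity $g(x+d)-g(x)-\nabla g(x)^Td$ is at least $\omega(s):=s-\ln(1+s)\ge\frac14\min\{s,s^2\}$. If $s\le\frac12$, it is at most $1$.
\item[(c)] The conjugate $g^*$ is self-concordant, its domain is the range of $\nabla g$, and $\nabla g^*=(\nabla g)^{-1}$.
\item[(d)] The barrier satisfies $\nabla\phi(x)^T(\tilde x-x)\le\nu$ for all $x\in\inte K$ and $\tilde x\in K$.
\end{itemize}
\end{lemma}

Definability is preserved by composition, inversion, differentiation and taking suprema. An unbounded definable subset of $[0,+\infty)$ contains a half-line. A definable family of nonempty sets has a definable selection. A definable real function on a half-line is eventually $C^2$ and monotone, so it has a limit in $[-\infty,+\infty]$. For these facts see \cite{vdD}.

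\begin{lemma}\label{germ}
Let $g$ be a definable real function on a half-line.
\begin{itemize}
\item[(a)] If $g$ is integrable near $+\infty$, then $g=o(1/(t\ln t))$. If $g$ is bounded, then $g'$ is integrable near $+\infty$, and hence $g'=o(1/(t\ln t))$.
\item[(b)] If $g>0$ and $\ln g/\ln t\to\beta$, then $tg'/g\to\beta$.
\item[(c)] If $g=O(t)$, then $g'$ and $g/t$ have the same finite limit, and $g''$ is integrable near $+\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
The definable function $|g|\,t\ln t$ has a limit, and integrability of $g$ forces this limit to be zero. A bounded monotone function has an integrable derivative. This proves (a). In (b) and (c) the limits of $tg'/g$ and $g'$ exist by definability and are identified by l'H\^opital's rule. The last claim is (a) applied to $g'$.
\end{proof}

It is convenient to pass to dual coordinates. For $t\ge0$ and $q\in\R^m$, let
\begin{equation}\label{Phi}
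\Phi(t,q)=\sup_{x\in\inte K}\{(w^0)^Tx-h_t(x)-q^T(Ax-b)\}=b^Tq+h_t^*(w^0-A^Tq),
\end{equation}
and let $\cO$ be the set where $\Phi$ is finite. The function $\Phi$ is definable and lower semicontinuous. By Lemma \ref{sc}(c), $(t,q)\in\cO$ if and only if the equation
\begin{equation}\label{xtq}
\nabla\phi(x)+t\nabla f(x)=w^0-A^Tq
\end{equation}
has a solution $x=x(t,q)$, which is then unique. By the implicit function theorem, $\cO$ is open in $[0,+\infty)\times\R^m$ and $x(t,q)$ is smooth. With $r=r(t,q)=Ax(t,q)-b$, we have
\begin{equation}\label{dPhi}
\partial_t\Phi=-f(x),\qquad \nabla_q\Phi=-r,\qquad \nabla_q^2\Phi=A\nabla^2h_t(x)^{-1}A^T,
\end{equation}
and $\Phi(t,\cdot)$ is self-concordant. Restricting the supremum in (\ref{Phi}) to a small closed ball around a strictly feasible point, and using the rank of $A$, we obtain
\begin{equation}\label{coercive}
\Phi(t,q)\ge\rho\|q\|-C(1+t).
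\end{equation}

\begin{lemma}\label{central}
The path $\hat x(t)$ exists for all $t\ge0$ and equals $x(t,\hat q(t))$, where $\hat q(t)$ is the minimizer of $\Phi(t,\cdot)$. Both curves are smooth and definable, and $\hat q'=\hat y$. With $D(t,q)=\Phi(t,q)-\Phi(t,\hat q(t))$, the following results hold.
\begin{itemize}
\item[(a)] $\hat x(t)$ and $\nabla^2h_t(\hat x(t))^{-1}$ are bounded, and $0\le f(\hat x(t))-p^*\le C/(1+t)$.
\item[(b)] $-C-C\ln(1+t)\le\Phi(t,\hat q(t))+tp^*\le C$, and $\|q\|\le C(1+t+D(t,q))$ on $\cO$.
\item[(c)] $\rho(1+t)^{-2}I\preceq M(t)\preceq CI$.
\item[(d)] The limits $x^\infty=\lim\hat x(t)$ and $y^\infty=\lim\hat y(t)=\lim\hat q(t)/t$ exist and are optimal for (\ref{P}) and (\ref{D}). Moreover, $f(x)+(y^\infty)^T(Ax-b)\ge p^*$ for all $x\in K$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma \ref{sc}(b) at $x^0$, the sublevel sets of $\phi(x)-(w^0)^Tx$ are compact subsets of $\inte K$. Since $f\ge p^*$ on the feasible set, (\ref{path}) has a unique solution. Its multiplier $\hat q(t)$ satisfies (\ref{xtq}) and $\nabla_q\Phi=0$. Smoothness follows from the implicit function theorem. Differentiating (\ref{xtq}) and using $A\hat x'=0$ gives (\ref{pathode}) with $\hat y=\hat q'$.

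(a) Multiply (\ref{xtq}) by $x^*-\hat x$. Convexity of $f$ and Lemma \ref{sc}(d) give
$$
0\le t\,(f(\hat x)-p^*)\le\nu+(w^0)^T(\hat x-x^*).
$$
Every $w$ in a small closed ball around $w^0$ equals $\nabla\phi(x_w)$ with $x_w$ in a compact set, so $w^Tx\le\nu+w^Tx_w\le C$ for $x\in K$. Maximizing over $w$ gives $(w^0)^Tx\le C-\rho\|x\|$ on $K$. Hence $\hat x$ and $t(f(\hat x)-p^*)$ are bounded. If $\|d\|_t<1$, then $\hat x(t)\pm d\in K$. Such vectors $d$ are uniformly bounded, since otherwise a passage to the limit would produce a line in $K$. Thus $\nabla^2h_t(\hat x)^{-1}$ is bounded.

(b) By (\ref{dPhi}), the derivative of $\Phi(t,\hat q(t))+tp^*$ is $p^*-f(\hat x(t))$. The first claim follows from (a), and the second then follows from (\ref{coercive}).

(c) The upper bound follows from (a). If $e^TMe\le\frac14$, then $D(t,\hat q+e)\le1$ by Lemma \ref{sc}(b), and so $\|e\|\le C(1+t)$ by (b). This is the lower bound.

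(d) The limits exist by (a), (b) and Lemma \ref{germ}(c), and $x^\infty$ is optimal by (a). For $x\in K$, equation (\ref{xtq}) and Lemma \ref{sc}(d) give
$$
f(x)+\frac{\hat q^T(Ax-b)}{t}\ge f(\hat x)+\frac{(w^0-\nabla\phi(\hat x))^T(x-\hat x)}{t}\ge p^*+\frac{(w^0)^T(x-\hat x)-\nu}{t}.
$$
Letting $t\to+\infty$ proves the last inequality in (d), and with it the optimality of $y^\infty$.
\end{proof}

\begin{theorem}\label{exist}
The ODE system (\ref{ode}) has a unique solution on $[0,+\infty)$. It is given by $x(t)=x(t,q(t))$, where
\begin{equation}\label{red}
q'=y+\sigma_1r(t,q),\qquad y'=\sigma_2r(t,q),\qquad q(0)=0,\quad y(0)=y^0 .
\end{equation}
Furthermore, $\|y(t)\|^2+D(t,q(t))=O(\ln t)$.
\end{theorem}

\begin{proof}
The first equation of (\ref{ode}) says that $\frac{d}{dt}\nabla h_t(x(t))=-A^T(y+\sigma_1(Ax-b))$. So (\ref{ode}) and (\ref{red}) are equivalent by (\ref{xtq}). The right-hand side of (\ref{red}) is smooth on $\cO\times\R^m$, which gives a unique maximal solution. Along it, the function
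$$
V_0=\frac{1}{2\sigma_2}\|y-y^\infty\|^2+\Phi(t,q)+tp^*
$$
satisfies, by (\ref{dPhi}) and Lemma \ref{central}(d),
\begin{equation}\label{V0}
V_0'=-\sigma_1\|r\|^2-\big[f(x)+(y^\infty)^Tr-p^*\big]\le0 .
\end{equation}
By (\ref{coercive}) and the lower semicontinuity of $\Phi$, the point $(t,q,y)$ stays in a compact subset of $\cO\times\R^m$ on bounded time intervals. Hence the solution is global. The last claim follows from $V_0(t)\le V_0(0)$ and Lemma \ref{central}(b).
\end{proof}

\section{A potential function in a moving frame}

Theorem \ref{exist} does not even show that $y(t)$ is bounded. To go further, we use coordinates in which $M(t)$ is the identity.

Choose definably an orthogonal matrix $Q(t)$ with $Q^TMQ=\diag(\ell_1^{-2},\dots,\ell_m^{-2})$, where $\ell_j(t)>0$. It is $C^2$ for large $t$. Alter it on a bounded interval so that it is orthogonal and $C^2$ on $[0,+\infty)$, and put
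$$
L=M^{-1/2}Q,\qquad \Omega=L'L^{-1}.
$$
Then $L^TML=I$ for all $t\ge0$, and $L=Q\diag(\ell_j)$ for large $t$. By Lemma \ref{central}(c), $L=O(t)$, $L^{-1}$ is bounded, and the exponents $\beta_j=\lim\ln\ell_j/\ln t$ lie in $[0,1]$. Let $B=Q\diag(\beta_j)Q^T$, and let $\Pi$ be the orthogonal projector onto the span of those columns of $Q$ for which $\beta_j=0$. Let $\beta$ be the least positive $\beta_j$, with $\beta=1$ if there is none. Then
\begin{equation}\label{B}
0\preceq B\preceq I,\qquad \Pi B=0,\qquad B+\beta\Pi\succeq\beta I .
\end{equation}
None of these objects depends on $\sigma_1$, $\sigma_2$ or $y^0$.

\begin{lemma}\label{frame}
The matrix $L'$ is bounded. The functions $\|L''\|$ and $\|\hat q''\|$ are integrable on $[0,+\infty)$ and are $o(1/(t\ln t))$. Moreover,
$$
Q'=o(1/t),\qquad \Pi'=o(1/t),\qquad \Omega=B/t+o(1/t),
$$
and there is an integrable function $a_1\ge0$ on $[0,+\infty)$ with $v^T\Omega(t)v\ge-a_1(t)\|v\|^2$ for all $v$.
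\end{lemma}

\begin{proof}
Apply Lemma \ref{germ} to the entries of $L$, $\hat q$, $Q$ and $\Pi$. For large $t$,
$$
\Omega=Q'Q^T+Q\diag(\ell_j'/\ell_j)Q^T ,
$$
and $t\ell_j'/\ell_j\to\beta_j$ by Lemma \ref{germ}(b). The matrix $Q'Q^T$ is skew-symmetric. The negative part of $\ell_j'/\ell_j$ is integrable near $+\infty$, because $\ln\ell_j$ is eventually monotone and bounded below.
\end{proof}

Write $q=\hat q(t)+L(t)\zeta$ and define
$$
\Psi(t,\zeta)=D(t,\hat q(t)+L(t)\zeta),\qquad W(t,\zeta)=\zeta^T\nabla\Psi(t,\zeta),
$$
where $\nabla$ acts on $\zeta$. The function $\Psi(t,\cdot)$ is self-concordant, with $\Psi(t,0)=0$, $\nabla\Psi(t,0)=0$ and $\nabla^2\Psi(t,0)=I$. Also $\nabla\Psi=-L^Tr$. Lemma \ref{sc}(b) and convexity give
\begin{equation}\label{Psi}
\tfrac14\min\{\|\zeta\|,\|\zeta\|^2\}\le\omega(\|\zeta\|)\le\Psi\le W,\qquad \|\nabla\Psi\|\le2(1+W).
\end{equation}
The last inequality holds because $1\ge\Psi(t,d)\ge\nabla\Psi(t,\zeta)^T(d-\zeta)$ whenever $\|d\|=\frac12$. Since $\|A^TL\zeta\|_t^*=\|\zeta\|$, Lemma \ref{sc}(a) applied to $h_t^*$ gives
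\begin{equation}\label{prox}
\|x(t,q)-\hat x(t)\|_t\le2\|\zeta\|\qquad\hbox{if }\|\zeta\|\le\tfrac12 .
\end{equation}

The next lemma is the key step. It says that the rescaled potential changes slowly compared with the friction rate $1/t$, on the whole region allowed by Theorem \ref{exist}.

\begin{lemma}\label{static}
\begin{itemize}
\item[(a)] The function $a(t)=\sup\{|\partial_t\Psi(t,\zeta)|/\|\zeta\|^2\mid 0<\|\zeta\|\le\frac12\}$ is integrable on $[0,+\infty)$.
\item[(b)] For every $R>0$, we have $\partial_t\Psi=o(W/t)$ uniformly over all $\zeta$ with $\Psi(t,\zeta)\le R\ln t$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The function $\partial_t\Psi(t,\cdot)$ and its gradient vanish at $0$, so $a$ is locally bounded by Taylor's theorem. For large $t$, choose a definable curve $\zeta(t)$ with $0<\|\zeta\|\le\frac12$ and $|\partial_t\Psi(t,\zeta)|\ge\frac12a(t)\|\zeta\|^2$. By Lemma \ref{sc}(a),
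$$
\big|\Psi-\tfrac12\|\zeta\|^2\big|\le C\|\zeta\|^3,\qquad \|\nabla\Psi-\zeta\|\le C\|\zeta\|^2\qquad\hbox{for }\|\zeta\|\le\tfrac12 .
$$
Hence $\Psi/\|\zeta\|^2$ and its gradient $(\nabla\Psi-2\Psi\zeta/\|\zeta\|^2)/\|\zeta\|^2$ are uniformly bounded on the punctured ball. With $g(t)=\Psi(t,\zeta(t))/\|\zeta(t)\|^2$, the chain rule gives
$$
\tfrac12a(t)\le|g'(t)|+C\|\zeta'(t)\|
$$
for large $t$. Both $g$ and $\zeta$ are bounded and definable, so the right-hand side is integrable near $+\infty$.

(b) By (a) and Lemma \ref{germ}(a), $a(t)=o(1/t)$. This settles the case $\|\zeta\|\le\frac12$, in which $\|\zeta\|^2\le4W$. For $\|\zeta\|>\frac12$ we have $W\ge\omega(\frac12)$, so it suffices to prove that $\partial_t\Psi=o((1+W)/t)$ uniformly. Suppose this is false. Then there are $\rho>0$ and a definable curve $\zeta(t)$ such that, for all large $t$,
\begin{equation}\label{bad}
\psi(t):=\Psi(t,\zeta(t))\le R\ln t,\qquad |\partial_t\Psi(t,\zeta(t))|\ge\rho\,\frac{1+W(t,\zeta(t))}{t}.
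\end{equation}
Put $s=1+\|\zeta\|$ and $\theta=\zeta/s$. By (\ref{Psi}), $s=O(\ln t)$. Lemma \ref{germ}(b) gives $\psi'=o((1+\psi)/t)$ and $s'/s=o(1/t)$. Since $\theta$ is bounded, Lemma \ref{germ}(a) gives $s\theta'=o(1/t)$. As $\zeta'=(s'/s)\zeta+s\theta'$, we conclude from (\ref{Psi}) that
$$
\partial_t\Psi=\psi'-\frac{s'}{s}W-s\,\nabla\Psi^T\theta'=o\Big(\frac{1+W}{t}\Big)
$$
along the curve. This contradicts (\ref{bad}).
\end{proof}

For $(t,q)\in\cO$ with $t>0$ and for $y\in\R^m$, introduce
$$
\eta=\frac{q-\hat q}{t}=\frac{L\zeta}{t},\qquad v=y-\hat y-L'\zeta=y-\hat y-\Omega(q-\hat q),\qquad E=\frac{\|v\|^2}{2\sigma_2}+\Psi(t,\zeta).
$$
The relative velocity $v$ and the energy $E$ are defined at $t=0$ as well. A dot will denote the derivative of a function of $(t,q,y)$ along the vector field of (\ref{red}). Direct differentiation gives
\begin{equation}\label{moving}
L\dot\zeta=v+\sigma_1r,\qquad \dot v=\sigma_2r-\hat q''-L''\zeta-\Omega(v+\sigma_1r),
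\end{equation}
and, since $\nabla\Psi=-L^Tr$,
\begin{equation}\label{Edot}
\dot E=\partial_t\Psi-\sigma_1\|r\|^2-\frac1{\sigma_2}v^T\big[\hat q''+L''\zeta+\Omega v+\sigma_1\Omega r\big].
\end{equation}
Our potential function is
\begin{equation}\label{V}
V=E+\frac{\beta}{2\sigma_2}\Big(v^T\eta+\frac12\|\eta\|^2\Big)-\frac{\beta}{\sigma_2}\,v^T\Pi\eta .
\end{equation}
Errors will be measured by
$$
\eps(t)=t^{-1/2}+t^2\|\hat q''(t)\|^2 .
$$
This function is definable and tends to zero by Lemma \ref{frame}, so it is eventually decreasing.

\begin{theorem}\label{potential}
For every $R>0$ there are constants $T$ and $C$ such that, at every point $(t,q,y)\in\cO\times\R^m$ with $t\ge T$ and $E\le R\ln t$,
\begin{equation}\label{Vineq}
\frac12E-C\eps\le V\le C(E+\eps),\qquad
\dot V\le-\frac{\sigma_1}{2}\|r\|^2-\frac{\beta}{4t}E+\frac{C\eps}{t}.
\end{equation}
\end{theorem}

\begin{proof}
All estimates below are uniform on the set $E\le R\ln t$. We have $\|v\|=O(\sqrt E)$, and (\ref{Psi}) gives $\|\zeta\|\le2\sqrt E+4E=O(\sqrt{E\ln t})$. Lemma \ref{central}(b) gives $\eta=O(1)$, and $L=O(t)$ gives $\eta=O(\|\zeta\|)$. Therefore $\|\eta\|^2\le C\min\{1,\|\zeta\|^2\}\le CE$. Since $\ell_j=t^{o(1)}$ when $\beta_j=0$, we also have
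\begin{equation}\label{Pieta}
\Pi\eta=O(t^{-3/4}),\qquad v^T\Pi\eta=O(t^{-1/2}).
\end{equation}
Together with $v^T\eta+\frac12\|\eta\|^2\ge-\frac12\|v\|^2$ and $\beta\le1$, these estimates prove the bounds on $V$.

By Lemma \ref{frame}, $L''\zeta=o(\sqrt E/t)$. From (\ref{moving}) and the identity $\dot\eta=\Omega\eta+(v+\sigma_1r-\eta)/t$ we get
\begin{align*}
\dot v&=\sigma_2r-\frac{Bv}{t}+O\Big(\frac{\|r\|}{t}+\|\hat q''\|\Big)+o\Big(\frac{\sqrt E}{t}\Big),\\
\dot\eta&=\frac{v-(I-B)\eta}{t}+O\Big(\frac{\|r\|}{t}\Big)+o\Big(\frac{\sqrt E}{t}\Big).
\end{align*}
Let $\mathcal R$ denote any quantity of the form
$$
O\big(t^{-3/4}\|r\|+\sqrt E\,\|\hat q''\|+t^{-3/2}\big)+o\big((E+W)/t\big).
$$
We differentiate the three parts of $V$. First, (\ref{Edot}) and Lemma \ref{static}(b) give
$$
\dot E=-\sigma_1\|r\|^2-\frac{v^TBv}{\sigma_2t}+\mathcal R .
$$
Second, $r^T\eta=-W/t$ and $B$ is symmetric, so the derivative of $v^T\eta+\frac12\|\eta\|^2$ is
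$$
\dot v^T\eta+(v+\eta)^T\dot\eta=\frac{\|v\|^2-\sigma_2W-\eta^T(I-B)\eta}{t}+\mathcal R .
$$
Third, (\ref{Pieta}) shows that $\dot v^T\Pi\eta$ and $v^T\Pi\eta/t$ are of the form $\mathcal R$. Since $\Pi'=o(1/t)$ and $\Pi B=0$, the derivative of $v^T\Pi\eta$ is
$$
\dot v^T\Pi\eta+v^T\Pi'\eta+v^T\Pi\dot\eta=\frac{v^T\Pi v}{t}+\mathcal R .
$$
Combining these with the weights in (\ref{V}) and using (\ref{B}), we find
\begin{align*}
\dot V&\le-\sigma_1\|r\|^2-\frac{v^T(B+\beta\Pi)v}{\sigma_2t}+\frac{\beta\|v\|^2}{2\sigma_2t}-\frac{\beta W}{2t}+\mathcal R\\
&\le-\sigma_1\|r\|^2-\frac{\beta}{2t}S+\mathcal R,
\end{align*}
where $S=\|v\|^2/\sigma_2+W\ge\max\{E,W\}$. By Young's inequality,
$$
|\mathcal R|\le\frac{\sigma_1}{2}\|r\|^2+\frac{\beta}{4t}S+C\big(t^{-3/2}+t\|\hat q''\|^2\big)
$$
for large $t$. The bound on $\dot V$ follows.
\end{proof}

\section{Convergence of the solution trajectory to the central path}

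We can now prove the main results. The first one places no restriction on the parameters, and the initial point need not satisfy $Ax=b$.

\begin{theorem}\label{main}
Let $\sigma_1,\sigma_2>0$, $x^0\in\inte K$ and $y^0\in\R^m$ be arbitrary, and let $(x(t),y(t))$ solve the ODE system (\ref{ode}).
\begin{itemize}
\item[(a)] As $t\to+\infty$, $\delta(t)\to0$ and $y(t)-\hat y(t)\to0$.
\item[(b)] The pair $(x(t),y(t))$ converges to the pair $(x^\infty,y^\infty)$ of optimal solutions of (\ref{P}) and (\ref{D}). In particular, the limit does not depend on $\sigma_1$, $\sigma_2$ or $y^0$.
\item[(c)] The average $\bar x(t)=\frac1t\int_t^{2t}x(s)\,ds$ satisfies $A\bar x(t)-b=o(1/t)$ and $f(\bar x(t))-p^*=O(1/t)$.
\item[(d)] If $\nabla\phi$ and $\nabla f$ are semialgebraic, then $\delta(t)+\|x(t)-x^\infty\|+\|y(t)-y^\infty\|=O(t^{-\kappa})$ for some $\kappa>0$.
\end{itemize}
\end{theorem}

\begin{proof}
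(a) By Theorem \ref{exist}, $\Psi$ and $\|y\|^2$ are $O(\ln t)$ along the solution. By Lemma \ref{central}(b), $q-\hat q=O(t)$, so $\Omega(q-\hat q)$ is bounded. Hence $E\le R\ln t$ for some $R$ and all large $t$, and Theorem \ref{potential} applies. It gives $V'\le-\kappa V/t+C\eps/t$ for some $\kappa>0$ and all $t\ge T$. Multiplying by $t^\kappa$ and integrating, we get
\begin{equation}\label{decay}
E(t)\le C\eps(t)+Ct^{-\kappa}\Big(1+\int_T^t\eps(s)s^{\kappa-1}ds\Big).
\end{equation}
Since $\eps\to0$, it follows that $E\to0$. Thus $\zeta\to0$ and $v\to0$. Now $\delta\to0$ by (\ref{prox}), and $y-\hat y=v+L'\zeta\to0$.

(b) By Lemma \ref{central}(a), $\|x-\hat x\|\le C\delta$. The claim follows from (a) and Lemma \ref{central}(d).

(c) We have $A\bar x-b=(y(2t)-y(t))/(\sigma_2t)=o(1/t)$. By Jensen's inequality and (\ref{V0}),
$$
0\le t\big[f(\bar x)+(y^\infty)^T(A\bar x-b)-p^*\big]\le V_0(t)-V_0(2t).
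$$
Since $y\to y^\infty$ and $D\to0$, the right-hand side equals $\int_t^{2t}(f(\hat x(s))-p^*)\,ds+o(1)$. This is bounded by Lemma \ref{central}(a).

(d) Here $\hat x$ and $\hat q$ are semialgebraic. A semialgebraic function that tends to zero is bounded by a negative power of $t$. This applies to $\eps$, $\hat x-x^\infty$ and $\hat y-y^\infty$, and (\ref{decay}) gives such a bound for $E$.
\end{proof}

The second result controls the trajectory from $t=0$ on. One finite value of $\sigma_2$ keeps it in a prescribed narrow neighborhood of the entire path, however singular $M(t)$ becomes.

\begin{theorem}\label{uniform}
Suppose that $Ax^0=b$. There is a constant $C_*$, independent of $\sigma_1$, $\sigma_2$ and $y^0$, such that
$$
\sup_{t\ge0}\delta(t)\le\frac{C_*(1+\|y^0\|)}{\sqrt{\sigma_2}}\qquad\hbox{whenever}\quad \sigma_2\ge\max\big\{\sigma_1,\ C_*^2(1+\|y^0\|)^2\big\}.
$$
\end{theorem}

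\begin{proof}
Here $\hat q(0)=0$, so $\zeta(0)=0$ and $v(0)=y^0-\hat y(0)$. Put $\Gamma=1+\sigma_2E$, so that $\|v\|\le\Gamma$ and $\|v\|^2\le2\Gamma$. Consider the maximal initial interval on which $\|\zeta\|\le\frac12$. There $\sigma_2\|\zeta\|^2\le4\Gamma$ by (\ref{Psi}). Since $\sigma_1\le\sigma_2$,
$$
-\sigma_1\sigma_2\|r\|^2-\sigma_1v^T\Omega r\le\frac{\sigma_1}{4\sigma_2}\|\Omega\|^2\|v\|^2\le\|\Omega\|^2\,\Gamma .
$$
Multiplying (\ref{Edot}) by $\sigma_2$, we obtain
$$
\Gamma'\le\big(4a+2a_1+\|\hat q''\|+\|L''\|+\|\Omega\|^2\big)\,\Gamma .
$$
By Lemmas \ref{frame} and \ref{static}(a), the coefficient is integrable on $[0,+\infty)$, and it does not depend on $\sigma_1$, $\sigma_2$ or $y^0$. Gronwall's inequality gives $\|\zeta\|\le C_0(1+\|y^0\|)/\sqrt{\sigma_2}$ on the interval, with $C_0$ independent of these quantities. Take $C_*=4C_0$. Then $\|\zeta\|\le\frac14$ on the interval, which must therefore be all of $[0,+\infty)$. The claim follows from (\ref{prox}).
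\end{proof}

\section{Examples}

Our first example is semidefinite programming. Identify $\R^n$ isometrically with the symmetric matrices of order $N$, let $K$ be the positive semidefinite cone, and take $\phi(x)=-\ln\det x$ and $f(x)=\tr(cx)$. System (\ref{ode}) becomes the autonomous polynomial system
\begin{equation}\label{sdp}
\frac{dx}{dt}=-x\big[c+A^Ty+\sigma_1A^T(Ax-b)\big]x,\qquad \frac{dy}{dt}=\sigma_2(Ax-b).
\end{equation}
It contains no inverse and no eigenvalue decomposition. In the following statement Assumption \ref{A1} is not presupposed.

\begin{corollary}\label{sdpcor}
Let $A$ have rank $m$, and fix $\sigma_1,\sigma_2>0$, $x^0\succ0$ and $y^0$. The solution of (\ref{sdp}) exists on $[0,+\infty)$ and converges to a pair of optimal solutions of (\ref{P}) and (\ref{D}) if and only if (\ref{P}) has a positive definite feasible point and an optimal solution. In that case
$$
\|\hat x(t)^{-1/2}x(t)\hat x(t)^{-1/2}-I\|_F=O(t^{-\kappa})
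$$
for some $\kappa>0$, and $x^\infty$ and $z^\infty=c+A^Ty^\infty$ have maximal rank among the optimal solutions and the optimal dual slacks, respectively.
\end{corollary}

\begin{proof}
Sufficiency and the rate are contained in Theorem \ref{main}. The statement on ranks is a property of the path, proved in the standard way (compare \cite{GS}). Let $x^*$ be an optimal solution and $z^*$ an optimal dual slack. From $\hat x^{-1}=(x^0)^{-1}+tc+A^T\hat q$ we get
$$
\tr(\hat x^{-1}x^*)+t\tr(\hat xz^*)=N+\tr\big((x^0)^{-1}(x^*-\hat x)\big)\le C .
$$
Hence $x^*\preceq C\hat x$ and $z^*\preceq C\hat x^{-1}/t$. In the limit, $x^*\preceq Cx^\infty$ and $z^*\preceq Cz^\infty$.

For necessity, suppose that the solution converges but no feasible point is positive definite. By separation there is $d\ne0$ with $A^Td\succeq0$ and $b^Td\le0$, and $A^Td\neq0$ by the rank condition. As $y$ is bounded,
\begin{equation}\label{qint}
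q(t)=\int_0^ty(s)\,ds+\frac{\sigma_1}{\sigma_2}\big(y(t)-y^0\big)
\end{equation}
is $O(t)$, and so is $x^{-1}=(x^0)^{-1}+tc+A^Tq$. Therefore $d^Ty'\ge\sigma_2\tr((A^Td)x)\ge\rho/t$ for large $t$. This contradicts the boundedness of $y$.
\end{proof}

The second example shows that path following fails for the exponents studied in \cite{QLS}. Fix $\frac12\le\gamma<1$ and $\sigma_1,\sigma_2>0$, and apply (\ref{qls}) to
$$
\min\ x_1+x_2\qquad{\rm s.t.}\quad x_1-x_2=0,\quad x\ge0,
$$
with $x^0=(\xi,\xi)^T$ and $y^0=\frac12$. The potential function of \cite{QLS},
$$
\frac{x_1^{2-2\gamma}+x_2^{2-2\gamma}}{2-2\gamma}+\frac{(y-\frac12)^2}{2\sigma_2},
$$
has derivative $-\frac32x_1-\frac12x_2-\sigma_1(x_1-x_2)^2\le0$. So if $\xi>0$ is small, then $|y(t)-\frac12|\le\frac14$ for all $t$, and the function $q$ in (\ref{qint}) satisfies $q(t)\ge t/4-C$. The projected flow with the same scaling and the same initial point has multiplier $0$ by symmetry. Both of its components equal the solution $\tilde x(t)$ of $\tilde x'=-\tilde x^{2\gamma}$, $\tilde x(0)=\xi$. Since $x_1'=-x_1^{2\gamma}(1+q')$, we have $x_1(t)=\tilde x(t+q(t))$, and thus
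$$
\limsup_{t\to+\infty}\frac{x_1(t)}{\tilde x(t)}\le\Big(\frac45\Big)^{1/(2\gamma-1)}<1,
$$
where the bound is read as $0$ for $\gamma=\frac12$. Neither the vanishing components nor the multiplier of the projected flow are recovered. For $\gamma=1$, Theorem \ref{main} gives $x_1(t)/\tilde x(t)\to1$ and $y(t)\to0$.

\section{Further discussion: a discrete algorithm}

Let $\alpha>0$ be a constant step size, $t_k=k\alpha$ and $q^0=0$. The explicit Euler scheme for (\ref{red}) is
\begin{equation}\label{scheme}
\begin{aligned}
q^{k+1}&=q^k+\alpha\big[y^k+\sigma_1(Ax^k-b)\big],\\
y^{k+1}&=y^k+\alpha\sigma_2(Ax^k-b),\\
x^{k+1}&=\nabla h_{t_{k+1}}^*(w^0-A^Tq^{k+1}).
\end{aligned}
\end{equation}
An iteration uses one product with $A$, one with $A^T$, and one evaluation of $\nabla h_t^*$, which does not involve $A$. For linear $f$, put $z^k=c+A^T[y^k+\sigma_1(Ax^k-b)]$. The primal update then reads
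$$
x_i^{k+1}=\frac{x_i^k}{1+\alpha x_i^kz_i^k}\qquad\hbox{and}\qquad x^{k+1}=(I+\alpha x^kz^k)^{-1}x^k
$$
for linear and semidefinite programming, respectively.

The Euler scheme adds energy to an oscillating system at every step, while the friction in (\ref{Vineq}) is only of order $1/t$. So the usual error bounds on finite intervals are not enough. We shall show that the added energy is absorbed by the term $\|r\|^2$ in (\ref{Vineq}). This requires one more lemma.

\begin{lemma}\label{rprime}
We have $L^{-1}L'=O(1/t)$. Along any $C^1$ curve $q(t)=\hat q(t)+L(t)\zeta(t)$ with $\|\zeta\|\le\frac12$,
$$
L^Tr'=-\nabla^2\Psi(t,\zeta)\,\zeta'+O(1/t),
$$
with a constant that does not depend on the curve.
\end{lemma}

\begin{proof}
Let $x=x(t,q)$ with $\|\zeta\|\le\frac12$. By Lemma \ref{sc}(a) for $h_t^*$, the matrices $\nabla^2h_t(x)^{-1}$ and $\nabla^2h_t(\hat x)^{-1}$ agree within a factor of $4$. By (\ref{xtq}), Assumption \ref{A2} and Lemma \ref{central}(a), the vector
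$$
g(t,q)=\nabla f(x)+A^Tq/t=(w^0-\nabla\phi(x))/t
$$
satisfies $\|g\|_t^*=O(1/t)$. Differentiating (\ref{xtq}) along a curve gives
\begin{equation}\label{xprime}
\nabla^2h_t(x)\,x'=-g-A^T(q'-q/t).
\end{equation}
On the central path $A\hat x'=0$. Multiplying (\ref{xprime}) by $\hat x'$ gives $\|\hat x'\|_t=O(1/t)$, and then (\ref{xprime}) gives $\|A^T(\hat q'-\hat q/t)\|_t^*=O(1/t)$.

The derivative of $\nabla^2h_t(\hat x)$ is $\nabla^2f(\hat x)+D^3h_t(\hat x)[\hat x']$. By self-concordance and $0\preceq t\nabla^2f\preceq\nabla^2h_t$, it lies between $\pm(C/t)\nabla^2h_t(\hat x)$. Hence $L^TM'L=O(1/t)$. Put $P=L^{-1}L'$. Differentiating $L^TML=I$ gives $P+P^T=-L^TM'L=O(1/t)$. For large $t$ and $i\ne j$ we have $P_{ij}=(\ell_j/\ell_i)(Q^TQ')_{ij}$, so at least one of $|P_{ij}|$ and $|P_{ji}|$ is at most $\|Q'\|=o(1/t)$. It follows that $P=O(1/t)$.

For a general curve,
$$
q'-q/t=(\hat q'-\hat q/t)+L(P\zeta-\zeta/t)+L\zeta' .
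$$
Thus the right-hand side of (\ref{xprime}) is $-A^TL\zeta'$ plus a vector whose norm $\|\cdot\|_t^*$ is $O(1/t)$. Multiply (\ref{xprime}) by $L^TA\nabla^2h_t(x)^{-1}$, and use $\|A^TLd\|_t^*=\|d\|$ and $\nabla^2\Psi=L^TA\nabla^2h_t(x)^{-1}A^TL$.
\end{proof}

\begin{theorem}\label{discrete}
Let $\sigma_1,\sigma_2,\tau>0$, $x^0\in\inte K$ and $y^0\in\R^m$. There is $\alpha_0>0$ such that for every $\alpha\in(0,\alpha_0]$ the scheme (\ref{scheme}) is well defined for all $k$, with $x^k\in\inte K$, and $\delta_k=\|x^k-\hat x(t_k)\|_{t_k}$ satisfies
$$
\delta_k\le\delta(t_k)+\tau\quad\hbox{for all }k,\qquad \lim_{k\to\infty}\delta_k=0 .
$$
Moreover, $(x^k,y^k)$ converges to $(x^\infty,y^\infty)$.
\end{theorem}

\begin{proof}
In Steps 1 and 2 we work at points with $E\le\omega(\frac12)$ and $t$ large. There $\|\zeta\|\le\frac12$ and $\frac14I\preceq\nabla^2\Psi\preceq4I$. The vectors $v$, $\eta$ and $r=-L^{-T}\nabla\Psi$ are $O(\sqrt E)$, and Theorem \ref{potential} applies with $R=1$. All constants are independent of $\alpha\le1$. Put
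$$
u=L^{-1}v,\qquad Z=\|u\|+\|r\|+1/t .
$$

\emph{Step 1: a modified potential function.} By (\ref{moving}) and Lemma \ref{rprime}, $\dot v=O(\|r\|+1/t)$ and $L^T\dot r=-\nabla^2\Psi\,u+O(\|r\|+1/t)$. Hence the derivative of $v^Tr$ satisfies
$$
\dot v^Tr+u^TL^T\dot r\le-\tfrac18\|u\|^2+C(\|r\|^2+t^{-2}).
$$
Also $|v^Tr|\le CE$. Let $\tilde V=V+\mu\,v^Tr$ with a small fixed $\mu>0$. By (\ref{Vineq}) and $t^{-2}\le\eps/t$, there are $\rho_0>0$ and $\kappa\in(0,1]$ with
\begin{equation}\label{Vtilde}
\frac14E-C\eps\le\tilde V\le C(E+\eps),\qquad \dot{\tilde V}\le-\rho_0Z^2-\frac{\kappa}{t}\tilde V+\frac{C\eps}{t}.
\end{equation}
The Jacobians of $v$, $\eta$ and $r$ with respect to $q$ are $-\Omega=O(1/t)$, $I/t$ and $-L^{-T}\nabla^2\Psi L^{-1}$, and $\nabla_qD=-r$. So $\nabla_q\tilde V=O(Z)$. Furthermore,
$$
\nabla_y\tilde V=\frac{v}{\sigma_2}+\frac{\beta}{2\sigma_2}\eta-\frac{\beta}{\sigma_2}\Pi\eta+\mu r ,
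$$
where $L^{-1}\eta=\zeta/t$ and $L^{-1}\Pi L$ is a coordinate projector. Consequently
\begin{equation}\label{grads}
\|\nabla_q\tilde V\|+\|L^{-1}\nabla_y\tilde V\|\le CZ .
\end{equation}

\emph{Step 2: the Euler polygon.} Let $(q(t),y(t))$ now denote the piecewise linear interpolant of $(q^k,y^k)$. Suppose that $E\le\omega(\frac12)$ along it on $[t_j,\bar t\,]$, where $t_j$ is a large grid point. On $[t_k,t_{k+1})\cap[t_j,\bar t\,]$ put $r^k=r(t_k,q^k)$ and $d=L^T(r^k-r)$. Then
$$
y'=\sigma_2r+\sigma_2L^{-T}d,\qquad q'=y+\sigma_1r+p,\qquad p=\sigma_1(r^k-r)-\sigma_2(t-t_k)r^k ,
$$
and $\|p\|\le C(\|d\|+\alpha Z)$. By (\ref{grads}), the derivative of $\tilde V$ along the polygon differs from $\dot{\tilde V}$ by at most $CZ(\|d\|+\alpha Z)$. For small $\alpha$, (\ref{Vtilde}) therefore gives
\begin{equation}\label{poly}
(t^\kappa\tilde V)'\le t^\kappa\Big(-\frac{\rho_0}{2}Z^2+C\|d\|^2\Big)+C\eps\,t^{\kappa-1}.
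\end{equation}
Along the polygon $L\zeta'=v+\sigma_1r+p$, so $\|L^Tr'\|\le C(Z+\|d\|)$ by Lemma \ref{rprime}. Since $L^{-1}L'$ is bounded, $L(s)^{-1}L(t)$ is bounded for $|t-s|\le1$. It follows that
$$
\|d(t)\|\le C\int_{t_k}^t(Z+\|d\|)\,ds .
$$
By the Cauchy--Schwarz inequality, $\int_{t_k}^t\|d\|^2\le C\alpha^2\int_{t_k}^t(Z^2+\|d\|^2)$, and so $\int_{t_k}^t\|d\|^2\le C\alpha^2\int_{t_k}^tZ^2$ for small $\alpha$. The weight $t^\kappa$ varies by a factor of at most $2$ within a step. Hence, for small $\alpha$, the first term on the right of (\ref{poly}) has a nonpositive integral over each $[t_k,t]$. Summing over the steps and using (\ref{Vtilde}), we obtain for $t\in[t_j,\bar t\,]$
\begin{equation}\label{Edisc}
\begin{aligned}
E(t)&\le C\eps(t)+C\Big(\frac{t_j}{t}\Big)^\kappa\big(E(t_j)+\eps(t_j)\big)+Ct^{-\kappa}\int_{t_j}^t\eps(s)s^{\kappa-1}ds\\
&\le C_1\big(E(t_j)+\eps(t_j)\big),
\end{aligned}
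\end{equation}
where $C_1\ge1$ does not depend on $\alpha$, $j$ or $\bar t$.

\emph{Step 3: conclusion.} Let $e_0=\omega(\frac12\min\{1,\tau\})$. By (\ref{decay}), we can choose $T$ so large that Steps 1 and 2 apply for $t\ge T$, and that $C_1(E+\eps)<e_0/2$ on $[T,T+1]$ along the exact solution of (\ref{red}). On $[0,T+1]$ the exact solution lies in a compact subset of $\cO\times\R^m$, where the vector field is smooth. So the Euler polygons are defined on this interval for small $\alpha$, and they converge uniformly to the exact solution as $\alpha\to0$. Thus for small $\alpha$ we have $\delta_k\le\delta(t_k)+\tau$ whenever $t_k\le T+1$, and $C_1(E(t_j)+\eps(t_j))<e_0$ along the polygon at a grid point $t_j\in[T,T+1]$.

The polygon cannot leave $\cO\times\R^m$ while $E\le e_0$, because then $\|\zeta\|\le\frac12$. By (\ref{Edisc}) and continuity, $E$ never reaches $e_0$ after $t_j$. Hence all iterates are defined, and $\delta_k\le\tau$ for $k\ge j$ by (\ref{Psi}) and (\ref{prox}). The first inequality of (\ref{Edisc}) now holds for all $t\ge t_j$ and gives $E\to0$. The remaining claims follow as in Theorem \ref{main}.
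\end{proof}

Theorems \ref{uniform} and \ref{discrete} can be combined. Given a strictly feasible $x^0$ and any radius, there are constants $\sigma_2$ and $\alpha$ for which every iterate of (\ref{scheme}) lies within that radius of the central path in the local norm.

\section{Concluding remarks}

We have shown that the projection in the central path equation can be replaced by a multiplier that integrates the residual with a fixed gain. The resulting trajectory and its constant-step discretization approach the central path in the local norm and share its primal and dual limits. The multiplier also recovers asymptotically the solution $\hat y(t)$ of the ill-conditioned linear system that the method avoids. For semidefinite programming the hypotheses are necessary as well as sufficient.

Several questions are not settled here. The constants $C_*$ and $\alpha_0$ and the exponent $\kappa$ depend on the instance and are not explicit. The barrier weight of the discrete scheme decreases like $1/k$, so the results give no polynomial complexity bound. For nonlinear $f$, system (\ref{ode}) differs from (\ref{qls}) with $\gamma=1$ by the term $t\nabla^2f$ in the scaling, and our proofs do not cover the system without this term. Finally, we do not know whether $\delta(t)\to0$ remains true without Assumption \ref{A3}.

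\end{document}
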